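# The Worst-Case Complexity of the Hybrid Dai–Liao Conjugate Gradient Method MMDL on Strongly Convex Functions, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid conjugate gradient method *MMDL* of Stanimirović, Ivanov, Djordjević and Brajević uses the backtracking step size as its Dai–Liao parameter. Its worst-case complexity over all dimensions is determined for strongly convex functions whose gradient has a fixed, sufficiently large Lipschitz constant. For a large condition number $\kappa$, and up to a power of $\ln\kappa$, reducing the gradient norm by a factor $\varepsilon\le 1/2$ takes

$$\kappa\,\exp\left(\frac{\ln^2(\ln\kappa/\ln\ln\kappa)}{2\ln(1+\sqrt2)}\right)\ln\frac1\varepsilon$$

iterations. In the worst case, the method is therefore slower than gradient descent by more than any power of $\ln\kappa$, but by less than any positive power of $\kappa$. Without strong convexity, it can converge to a nonstationary point of a smooth, coercive, convex function of two variables. This disproves its published global convergence theorem.

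**Keywords** Conjugate gradient methods · Backtracking line search · Worst-case complexity · Lower bounds · Global convergence

**Mathematics Subject Classification** 90C30 · 90C25 · 90C60

## 1 Introduction

We study how slowly a hybrid conjugate gradient (*CG*) method with backtracking can converge. Dai and Liao [1] added to the Hestenes–Stiefel parameter a correction with a free weight. Zheng and Zheng [2] used this correction in the *DHSDL* and *DLSDL* methods. Stanimirović et al. [3] combined these two methods with the sufficient descent direction from [4,5], and took the step size itself as the weight. The resulting method is called *MMDL*. Theorem 4.1 of [3] asserts that it gives $\liminf\|g_k\|=0$ for smooth functions with a bounded level set. No rate is given there.

Complexity bounds for nonlinear *CG* methods are usually obtained by adding restarts or other safeguards [6,7]. Das Gupta et al. [8] gave worst-case bounds and examples for the unmodified Polak–Ribière–Polyak and Fletcher–Reeves methods with exact line searches. Nonconvergent *CG* iterations on nonconvex functions were constructed by Powell [9] and recently by Diao [10]. These results do not cover *MMDL*, for which we know of no earlier complexity bound or counterexample.

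We show that Theorem 4.1 of [3] fails even for convex functions. For strongly convex functions we prove lower and upper bounds that agree up to a power of $\ln\kappa$. The lower bound needs a sufficiently large fixed Lipschitz constant and a dimension that grows with $\kappa$ and $1/\varepsilon$. It shows that no analysis can give *MMDL* the complexity of gradient descent, even up to logarithmic factors.

The number $1+\sqrt2$ comes from an interaction of three scales. A step that runs almost along a level surface can be cut short by a small convex wall. A later, steeper step can pass under that wall. Convexity permits this only if an earlier, still steeper step has met enough curvature. The three slopes must then satisfy, roughly, $A_i\le A_{i-1}^2A_{i-2}$, so their logarithms follow the Pell recurrence.

Several tools come from earlier work. We use smooth convex interpolation [11] in the explicit form given in [12]. Introducing one new coordinate at a time is a classical device [13]. The observation that long *CG* directions turn slowly is due to Gilbert and Nocedal [14]. Our final count is an analogue of Mahler's partition problem [15,16].

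Section 2 describes the method and states the main theorem. The convex counterexample is given in Sect. 3. The lower bound is proved in Sect. 4 and the upper bound in Sect. 5. Section 6 concludes.

## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be differentiable. We write $g_k=\nabla f(x_k)$, $G_k=\|g_k\|^2$ and $P_k=I-g_kg_k^{\mathrm T}/G_k$. The following is Algorithm 3 of [3] without its stopping test. The backtracking factor is renamed $\gamma$.

**Algorithm 1** MMDL method.

**Require:** A point $x_0$ and parameters $0<\sigma<1/2$, $0<\gamma<1$, $\mu>1$.

1. Set $k=0$ and $d_0=-g_0$.
2. Let $t_k$ be the first $t\in\{1,\gamma,\gamma^2,\dots\}$ with $f(x_k+td_k)\le f(x_k)+\sigma t g_k^{\mathrm T}d_k$.
3. Set $s_k=t_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$ and $N_k=G_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}|g_{k+1}^{\mathrm T}g_k|$.
4. Set
$$\beta_{k+1}=\max\left\{0,\ \min\left\{\frac{N_k}{\mu|g_{k+1}^{\mathrm T}d_k|+d_k^{\mathrm T}y_k},\frac{N_k}{\mu|g_{k+1}^{\mathrm T}d_k|-d_k^{\mathrm T}g_k}\right\}-t_k\frac{g_{k+1}^{\mathrm T}s_k}{d_k^{\mathrm T}y_k}\right\}.$$
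5. Set $d_{k+1}=-g_{k+1}+\beta_{k+1}P_{k+1}d_k$, increase $k$ by one and return to Step 2.

The directions satisfy $g_k^{\mathrm T}d_k=-G_k$. Put $\eta_k=d_k^{\mathrm T}y_k/G_k$. Then $g_{k+1}^{\mathrm T}d_k=-(1-\eta_k)G_k$, and Step 4 becomes

$$\beta_{k+1}=\max\left\{0,\ \frac{N_k}{G_k(\mu|1-\eta_k|+\max\{1,\eta_k\})}+t_k^2\,\frac{1-\eta_k}{\eta_k}\right\}.\tag{1}$$

If $\omega$ is the angle between $g_k$ and $g_{k+1}$, then

$$0\le N_k=G_{k+1}(1-|\cos\omega|)\le G_{k+1}\sin^2\omega\le\|y_k\|^2.\tag{2}$$

Replacing $f(x)$ by $f(cx)/c^2$ divides all points, gradients and directions by $c$, and leaves $t_k,\eta_k,\beta_k$ unchanged. We call this *rescaling*. The method is not invariant under multiplication of $f$ by a constant, so the Lipschitz constant has to be specified.

Consider all functions, in all dimensions, that have an $L$-Lipschitz gradient and are $L/\kappa$-strongly convex. Let $\mathcal N(L,\kappa,\varepsilon)$ be the supremum, over these functions and all $x_0$, of the first $k$ with $\|g_k\|\le\varepsilon\|g_0\|$. Put

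$$\alpha=1+\sqrt2,\qquad \Lambda=\ln\kappa,\qquad \Phi(\kappa)=\exp\left(\frac{\ln^2(\Lambda/\ln\Lambda)}{2\ln\alpha}\right).$$

**Theorem 2.1** *Fix the parameters of Algorithm 1. There is $L_0=L_0(\gamma)\ge1$ such that, for each $L\ge L_0$, there are $C$ and $\kappa_0$ with*

$$\Lambda^{-C}\le\frac{\mathcal N(L,\kappa,\varepsilon)}{\kappa\,\Phi(\kappa)\ln(1/\varepsilon)}\le\Lambda^{C}\qquad(\kappa\ge\kappa_0,\ 0<\varepsilon\le1/2).$$

*The upper bound holds for every $L\ge1$, with $C$ and $\kappa_0$ depending only on $\sigma$ and $\gamma$.*

For comparison, gradient descent with the same line search needs $O(\kappa\ln(\kappa/\varepsilon))$ iterations when $L\ge1$.

Define

$$\phi_k(x)=f(x)-f(x_k)-g_k^{\mathrm T}(x-x_k),\qquad R_k=x_k+s_k/\gamma.$$

A trial step $t$ is accepted exactly when $\phi_k(x_k+td_k)\le(1-\sigma)tG_k$. If $t_k<1$, then $R_k$ is the last rejected point.

**Lemma 2.1** *Let $f$ be convex, and let a proposed step $t_k\in\{1,\gamma,\gamma^2,\dots\}$ give $\eta_k\le1/2$. If $t_k=1$ or $\phi_k(R_k)\ge t_kG_k/\gamma$, then Step 2 returns $t_k$.*

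*Proof* Convexity gives $\phi_k(x_{k+1})\le s_k^{\mathrm T}y_k=\eta_kt_kG_k$, so $t_k$ is acceptable. If $t_k<1$, then $t_k/\gamma$ is rejected. All larger trials are rejected too, because $\phi_k(x_k+td_k)/t$ is nondecreasing in $t$. □

**Lemma 2.2** *Let finitely many triples $(x_j,p_j,F_j)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy*

$$B_{jk}:=F_j-F_k-p_k^{\mathrm T}(x_j-x_k)\ge\tfrac2M\|p_j-p_k\|^2\quad\text{for all }j,k.$$

*Then there is a convex $F$ with $M$-Lipschitz gradient such that $F(x_j)=F_j$, $\nabla F(x_j)=p_j$ and, for all $k$ and all $R,\psi\in\mathbb R^n$,*

$$F(R)-F_k-p_k^{\mathrm T}(R-x_k)\ge\min_j\left\{\tfrac12B_{jk}+\psi^{\mathrm T}(R-x_j)\right\}-\frac{\|\psi\|^2}{M}.\tag{3}$$

*Proof* Let $F$ be the largest convex function lying below all the parabolas $F_j+p_j^{\mathrm T}(x-x_j)+\frac M2\|x-x_j\|^2$. The extension theorem of [12] states that $F$ interpolates the data and has an $M$-Lipschitz gradient whenever $B_{jk}\ge\|p_j-p_k\|^2/(2M)$ for all $j,k$.

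Let $c$ be the right side of (3). The affine function $F_k+p_k^{\mathrm T}(x-x_k)+\psi^{\mathrm T}(x-R)+c$ lies below the $j$th parabola if

$$c+\psi^{\mathrm T}(x_j-R)+\frac{\|p_k-p_j+\psi\|^2}{2M}\le B_{jk}.$$

This holds because the fraction is at most $B_{jk}/2+\|\psi\|^2/M$. Hence the affine function lies below $F$. Evaluating it at $R$ gives (3). □

## 3 Failure of the MMDL Method on a Convex Function

The proof of Theorem 4.1 in [3] discards the last term in (1). That term is positive when $0<\eta_k<1$, and backtracking does not keep $\eta_k$ away from zero.

**Theorem 3.1** *For every choice of the parameters, there are a coercive convex $f\in C^\infty(\mathbb R^2)$ with Lipschitz gradient and a point $x_0$ from which Algorithm 1 is well defined and converges to a nonstationary point.*

*Proof* Let $\rho<1-\gamma$ be a power of $\gamma$. Prescribe $t_0=1$, $g_0=(-1,1)$, $c_1=1$ and, for $k\ge1$,

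$$t_k=\rho^{k!},\qquad g_k=(0,c_k),\qquad c_{k+1}=\frac{\rho\,c_k}{\rho+t_kt_{k+1}}.$$

Then $c_k$ decreases to some $c_\infty>0$. Compute the directions from these data. We get $\eta_0=1/2$ and $d_1=(\beta_1,-1)$ with $\beta_1\ge1$. For $k\ge1$,

$$N_k=0,\qquad \eta_k=\frac{t_kt_{k+1}}{\rho+t_kt_{k+1}}\le\frac12,\qquad\beta_{k+1}=\frac{\rho t_k}{t_{k+1}}.$$

Thus the first component of $s_k$ is $\ell_k=\rho^k\beta_1$, and $\sum s_k$ converges. Choose $x_0$ so that $x_k=(u_k,v_k)\to0$. For $k\ge1$, the first component of $R_k$ is then $c\ell_k$, where $c=1/\gamma-1/(1-\rho)>0$.

We take $f(u,v)=h(u)+\chi(v)$. On each $[v_{k+1},v_k]$ with $k\ge1$, let $\chi'$ rise from $c_{k+1}$ to $c_k$ as a rescaled copy of one smooth monotone function that is constant near both ends. Its $j$th derivative there is $O(t_{k+1}t_k^{1-j})$, which tends to zero for each $j\ge1$. So $\chi'$ extends smoothly by $c_\infty$ on $[-1,0]$ and by $1$ on $[v_1,v_0]$. Extend $\chi$ to a smooth coercive convex function with bounded second derivative.

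Let $h$ be smooth and convex with bounded second derivative, with $h'(u_0)=-1$, $h=0$ on $[u_1,0]$, and $h''(u)=Ke^{-1/u}$ for $u>0$. Then $h(u)\ge Ku^2e^{-2/u}/8$ for $u>0$. Since $k!$ grows faster than $\rho^{-k}$, a large $K$ gives

$$\phi_k(R_k)\ge h(c\ell_k)\ge t_k/\gamma\ge t_kG_k/\gamma\qquad(k\ge1).$$

Also $\nabla f(x_k)=g_k$. By Lemma 2.1 and induction, Algorithm 1 generates $\{x_k\}$. Finally, $\nabla f(0)=(0,c_\infty)\ne0$. □

## 4 A Lower Bound for the MMDL Method

We first prescribe points, gradients and step sizes, and then construct the function. In this section the constants in $O(\cdot)$ are absolute unless stated otherwise. The number $\rho$ is a power of $\gamma$, chosen sufficiently small in terms of $\gamma$.

### 4.1 Construction of the Iterates

**The tree.** Let $b_0=1$, $b_1=2$ and $b_i=2b_{i-1}+b_{i-2}$. Then $\alpha^{i-1}\le b_i\le\alpha^i$ and $b_0+\dots+b_i\le2b_i$. Put

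$$\rho_i=\rho^{b_i},\qquad A_{-1}=A_0=1,\qquad A_i=A_{i-1}^2A_{i-2}\,\rho_i^{20}\quad(i\ge1).\tag{4}$$

Fix a depth $q\ge2$ and a number $0<m\le A_q^7$.

Consider the tree whose nodes of level $i\le q$ are the words $(j_1,\dots,j_i)$ with $1\le j_l\le b_l$. List the nodes lexicographically, so that each node is followed directly by its descendants. An *episode* consists of one step for each node, in this order. To a step $k=(j_1,\dots,j_i)$ with $i\ge1$ we assign

$$\ell_k=\rho^{1+j_1+\dots+j_i},\qquad a_k=A_i\,\rho^{\,b_i-j_i},\qquad t_k=a_k\ell_k.$$

The root has $t_k=\rho$ and $\ell_k=\rho/a_k$, where $a_k\in[1/6,1/4]$ is specified below. Every $t_k$ is a power of $\gamma$, and on level $i$

$$A_i\rho_i\le a_k\le A_i,\qquad \ell_k\ge\rho_i^2.\tag{5}$$

Summing geometric series gives the following property.

**(T)** The sum of $\ell_l$ over the descendants of $k$, the later siblings of $k$ and their descendants is at most $3\rho\ell_k$.

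In particular, $\sum\ell_k=O(\rho)$ over an episode.

**The episodes.** Let $v_*,v_0,\dots,v_{J+1}$ be an orthonormal basis, let $\Pi$ be the orthogonal projection onto $v_*^\perp$, and put $\bar g_\nu=3v_*+v_\nu-v_{\nu+1}$. At the first point $X_\nu$ of episode $\nu$, define the scale and the gradient by

$$r_\nu=\tfrac m3v_*^{\mathrm T}X_\nu,\qquad g(X_\nu)=3r_\nu v_*+\Pi X_\nu-r_\nu v_{\nu+1}.\tag{6}$$

Episode $0$ is the single point $x_0=X_0=(3/m)v_*+v_0$, with $d_0=-g_0$. Episodes $1,\dots,J$ follow the tree. Consecutive episodes are joined by a step with $t_k=1$. All directions are computed by Steps 4 and 5.

We show by induction that, throughout episode $\nu$,

$$\Pi x_k=r_\nu(v_\nu+O(\rho)),\qquad g_k=r_\nu(\bar g_\nu+O(\rho)),\tag{7}$$

that the direction at its last point is $-r_\nu(\bar g_\nu+O(\rho))$, and that

$$\Pi X_{\nu+1}=r_\nu(v_{\nu+1}+O(\rho)),\qquad(1-2m)r_\nu\le r_{\nu+1}\le r_\nu.\tag{8}$$

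This is clear for $\nu=0$. Let $\nu\ge1$ and rescale so that $r_\nu=1$.

Since $\|\bar g_\nu\|^2=11$ and $\bar g_\nu^{\mathrm T}\bar g_{\nu-1}=8$, the step arriving at $X_\nu$ has $\eta=3/11+O(\rho)$. It produces a parameter $\beta$ within $O(\rho)$ of $[8/3,3]$. Let $E$ be the plane spanned by that step and $g(X_\nu)$. It contains the new direction $d$, and it contains a unit vector

$$e=(2v_\nu-v_{\nu-1}-v_{\nu+1})/\sqrt6+O(\rho),\qquad e\perp v_*.\tag{9}$$

Step 5 gives $e^{\mathrm T}d=\frac3{\sqrt6}\left(\frac{19}{11}\beta-1\right)+O(\rho)\in[4,6]$. For the root we set $a_k=1/(e^{\mathrm T}d)$.

At the start of each step of the episode we maintain

$$g_k,d_k\in E,\qquad 10<G_k<12,\qquad1<e^{\mathrm T}g_k<\tfrac32,\qquad e^{\mathrm T}d_k=1/a_k.\tag{10}$$

These conditions make $e$ and $g_k$ a uniformly independent basis of $E$. As $g_k^{\mathrm T}d_k=-G_k$, they imply $\|d_k\|=O(1/a_k)$. Thus $e^{\mathrm T}s_k=\ell_k$ and $\|s_k\|=O(\ell_k)$. We prescribe

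$$g_{k+1}=g_k+ms_k+\delta_ke.\tag{11}$$

Suppose that $k$ is not the last step, and try $\delta_k=\lambda t_k^2a_{k+1}$ with $1\le\lambda\le100$. By (4) and (5), $\delta_k\ge A_q^6$, so $y_k=\delta_k(e+O(\rho))$. Hence (1) and (2) give

$$\eta_k=\frac{\delta_k(1+O(\rho))}{a_kG_k}=O(\rho),\qquad\beta_{k+1}=\frac{a_kG_k}{\lambda a_{k+1}}(1+O(\rho)).$$

Moreover,

$$e^{\mathrm T}P_{k+1}d_k=\frac1{a_k}+(1-\eta_k)\frac{G_k}{G_{k+1}}e^{\mathrm T}g_{k+1}\in\left[\frac1{a_k},\frac2{a_k}\right].$$

Therefore $a_{k+1}e^{\mathrm T}d_{k+1}$ is greater than $1$ for $\lambda=1$ and less than $1$ for $\lambda=100$. By continuity we can choose $\lambda$ so that it equals $1$.

In the last step take $\delta_k=a_k$. Then $\eta_k=(1+O(\rho))/G_k<1/2$ and $\beta_{k+1}=O(a_k^2)$. Hence $d_{k+1}=-g_{k+1}+O(\rho)$.

In all cases $0<\delta_k\le\ell_k$. So the point and the gradient move by $O(\rho)$ during the episode, which preserves (10) and proves (7). It also follows that

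$$X_{\nu+1}=X_\nu-g(X_\nu)+O(\rho),$$

with a constant that depends only on the bounds in (10). By (6), the term $\Pi X_\nu$ cancels here. Thus (8) holds, and errors do not accumulate from one episode to the next.

### 4.2 Construction of the Objective Function

Put $p_k=g_k-mx_k$. By (6) and (11), $p_k\perp v_*$, and $p_{k+1}=p_k+\delta_ke$ within a rescaled episode. Assign the value $F_k=r_\nu^2/2$ to $X_\nu$. Within an episode set $F_{k+1}=F_k+\frac12(p_k+p_{k+1})^{\mathrm T}s_k$.

**Lemma 4.1** *These data satisfy the hypothesis of Lemma 2.2 for every $M\ge30$. If $x_j$ and $x_k$ belong to different episodes, with scales $r'$ and $r$, then*

$$B_{jk}\ge\tfrac13(r^2+r'^2).\tag{12}$$

*If they belong to one episode, rescaled to $r=1$, and step $l$ lies between them, then*

$$B_{jk}\ge\tfrac12\delta_l\ell_l.\tag{13}$$

*Proof* Within an episode, $e^{\mathrm T}x_k$ increases. The data there come from an affine function plus $h(e^{\mathrm T}x)$, where $h''=\delta_l/\ell_l\in[0,1]$ on step $l$. This gives (13) and $B_{jk}\ge\frac12\|p_j-p_k\|^2$.

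In episode $\nu$ we have $p_k=r(v_\nu-v_{\nu+1}+O(\rho))$ and $F_k=r^2(1/2+O(\rho))$. By (7) and $p_k\perp v_*$, we get $p_k^{\mathrm T}x_k=r^2(1+O(\rho))$. For $x_j$ in another episode we get $p_k^{\mathrm T}x_j\le O(\rho)rr'$. This proves (12). Finally, $\|p_j-p_k\|^2\le5(r^2+r'^2)$. □

Set $Q=52/(1-\gamma)$ and $M=Q^2/\rho$. Take $F$ from Lemma 2.2 and define

$$f(x)=F(x)+\tfrac m2\|x\|^2.$$

Then $\nabla f(x_k)=g_k$ for every prescribed point.

**Lemma 4.2** *Algorithm 1, applied to $f$ from $x_0$, generates the prescribed iterates.*

*Proof* Every step has $0<\eta_k\le1/2$. By Lemma 2.1, it suffices to prove $\phi_k(R_k)\ge12t_k/\gamma$ for each step $k$ of an episode rescaled to $r=1$. By (3), it suffices to find $\psi$ with

$$\|\psi\|^2\le Mt_k,\qquad\tfrac12B_{jk}+\psi^{\mathrm T}(R_k-x_j)\ge13t_k/\gamma\quad\text{for all }j.\tag{14}$$

We take $\psi=Qa_kw$ with $w\perp v_*$. The second inequality in (14) holds for every $j$ such that

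$$w^{\mathrm T}(R_k-x_j)\ge\frac{1-\gamma}{4\gamma}\,\ell_k.\tag{15}$$

Let $i$ be the level of $k$.

*Case $i\le1$.* Take $w=e$. Since $a_k/\ell_k\le1/\rho$, we have $\|\psi\|^2\le Mt_k$. Property (T) gives (15) for all points of the episode. For a point of another episode, (7) and (9) give $e^{\mathrm T}R_k>0$ and $e^{\mathrm T}x_j\le O(\rho)r'$. Then (14) follows from (12) and $t_k\le\rho$.

*Case $i\ge2$.* Let $k'$ be the parent of $k$ and $k''$ its grandparent. Since $\Pi\bar g_{\nu-1}$ and $\Pi\bar g_\nu$ are independent, $\Pi$ is uniformly injective on $E$. So there is $w\perp v_*$ with

$$w^{\mathrm T}s=e^{\mathrm T}s+\frac{g_k^{\mathrm T}s}{24a_{k'}}\quad(s\in E),\qquad\|w\|=O(1/a_{k'}).$$

By (4) and (5),

$$a_k/a_{k'}\le A_{i-1}A_{i-2}\,\rho_i^{19}.\tag{16}$$

Hence $\|\psi\|^2=O(Q^2A_i\rho_i^{18})\le t_k$ and $\|\psi\|\le\rho$. For points of other episodes, $\|\Pi(R_k-x_j)\|\le2(1+r')$, and (14) follows from (12).

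Suppose that all steps from $k$ to $l$, in either order, have level at least $i'$. Summing (11) gives $\|g_k-g_l\|=O(A_{i'}^2)$; the last step of the episode does not occur in this sum. Since $g_l^{\mathrm T}s_l=-a_l\ell_lG_l$, we obtain

$$w^{\mathrm T}s_l=\ell_l\left(1-\frac{a_lG_l+O(A_{i'}^2)}{24a_{k'}}\right).\tag{17}$$

First apply (17) to the descendants $l$ of $k''$, with $i'=i-1$. Note that $A_{i-1}^2\le\rho a_{k'}$. A later sibling of $k'$ has $a_l\ge a_{k'}/\rho$, so $w^{\mathrm T}s_l\le-\ell_l$. Every other descendant has $a_l\le a_{k'}$, so $\ell_l/3\le w^{\mathrm T}s_l\le2\ell_l$. By (T), the decrease on a later sibling of $k'$ exceeds the total increase on its descendants. Hence every endpoint $x_j$ of a descendant of $k''$ satisfies

$$w^{\mathrm T}x_j\le w^{\mathrm T}x_{k+1}+6\rho\ell_k.$$

As $w^{\mathrm T}(R_k-x_{k+1})\ge(1-\gamma)\ell_k/(3\gamma)$, these points satisfy (15).

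Now let $x_j$ be any other point of the episode. Let $l$ be a step of lowest level $i'$ between $x_j$ and $x_k$. Then $i'\le i-2$, and step $l+1$ is the first child of $l$. Put $Z=A_{i'}A_{i-1}A_{i-2}$. By (13) and (5),

$$B_{jk}\ge\tfrac12a_l^2\ell_l^3a_{l+1}\ge\tfrac12Z\rho_i^9.$$

On the other hand, $w^{\mathrm T}(R_k-x_k)>0$, and (17) gives $|w^{\mathrm T}(x_k-x_j)|=O(A_{i'}/a_{k'})$. By (16),

$$\psi^{\mathrm T}(R_k-x_j)\ge-O(QZ\rho_i^{19}).$$

Since $t_k\le A_i\le Z\rho_i^{20}$, inequality (14) follows. □

*Proof of the lower bound in Theorem 2.1* Let $L_0=M+1$, fix $L\ge L_0$ and put $m=L/\kappa$. The constants may now depend on $\gamma$ and $L$.

Since $\alpha=2+1/\alpha$, relation (4) shows that $z_i=-\ln A_i-\alpha^{-1}\ln A_{i-1}$ satisfies $z_i=\alpha z_{i-1}+O(\alpha^i)$. Hence $\ln(1/A_q)=O(q\alpha^q)$. The condition $m\le A_q^7$ therefore holds for some

$$q=\frac{\ln(\Lambda/\ln\Lambda)}{\ln\alpha}-O(1).$$

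The function $f$ is $m$-strongly convex and has an $L$-Lipschitz gradient. Each of the episodes $1,\dots,J$ contains at least

$$b_1\cdots b_q\ge\alpha^{q(q-1)/2}\ge\Lambda^{-C}\Phi(\kappa)$$

steps. By (7) and (8), $\|g_k\|/\|g_0\|\ge0.9(1-2m)^J$ at all prescribed points. This exceeds $\varepsilon$ for $J=\lfloor\ln(1/\varepsilon)/(4m)\rfloor$ and small $m$, which proves the bound. □

## 5 An Upper Bound for the MMDL Method

Let $L\ge1$. Replace $f,d_k,t_k$ by $f/L,\ d_k/L,\ Lt_k$. The iterates, the acceptance test, $\eta_k$ and $\beta_k$ do not change. Now $f$ has a $1$-Lipschitz gradient and is $1/\kappa$-strongly convex. The first trial step is $L\ge1$, and $t_k^2$ in (1) becomes $(t_k/L)^2\le t_k^2$.

Strong convexity gives $\eta_k>0$. The standard inequalities $\|y_k\|^2\le s_k^{\mathrm T}y_k$ and $\|\nabla\phi_k\|^2\le2\phi_k$, together with the acceptance test, give

$$\|y_k\|^2\le t_k\min\{\eta_k,2\}G_k,\qquad\phi_k(x)\le2\phi_k(z)+\|x-z\|^2\quad\text{for all }x,z.\tag{18}$$

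If $t_k<1$, then (1), (2) and (18) yield

$$\beta_{k+1}\le t_k+t_k^2/\eta_k,\qquad\eta_k\beta_{k+1}\le3t_k,\tag{19}$$

and the rejection of $R_k$ yields

$$\phi_k(R_k)\ge\frac{t_kG_k}{2\gamma},\qquad t_k\|d_k\|^2\ge\gamma G_k.\tag{20}$$

Until the final proof of this section, $c$ and $C$ denote positive constants that depend only on $\gamma$. We set $D=16/\gamma^2$. The number $\theta>0$ is chosen last, sufficiently small in terms of $\gamma$.

A *window* is a finite interval $W$ of indices such that $\sum_{k\in W}t_k\le\theta$ and $f(x_k)-\min f$ varies by at most a factor $2$ on $W$. Our aim is to bound the number of indices in a window.

### 5.1 Geometry of the Iterates in a Window

All indices below lie in one window. By (18), consecutive gradient norms differ by at most a factor $2$. By (20), $\|P_kd_k\|\ge\|g_k\|$, and hence $\beta_k>0$. Set $a_k=1$ at the first index, and define

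$$a_{k+1}=a_k/\beta_{k+1},\qquad\ell_k=t_k/a_k,\qquad e_k=a_kd_k,\qquad h_k=P_ke_k.$$

Then $s_k=\ell_ke_k$ and $h_{k+1}=P_{k+1}e_k$, so

$$e_k=h_k-a_kg_k=h_{k+1}-a_k(1-\eta_k)\frac{G_k}{G_{k+1}}g_{k+1}.\tag{21}$$

Since $\|g_{k+1}/G_{k+1}-g_k/G_k\|=\|y_k\|/(\|g_k\|\|g_{k+1}\|)$, it follows that

$$\|h_{k+1}-h_k\|\le2a_k(\|y_k\|+\eta_k\|g_k\|).\tag{22}$$

**Lemma 5.1** *If neither $j$ nor $k$ is the first index of the window, then $t_k\ge c\kappa^{-2}$ and $a_j/a_k\le C\kappa^{3/2}$.*

*Proof* Strong convexity gives $\eta_l\ge t_l\|d_l\|^2/(\kappa G_l)$. By (19), $\beta_{l+1}\|d_l\|\le3\kappa\|g_l\|$. Thus $\|d_k\|\le7\kappa\|g_k\|$, and (20) gives the first claim. We also get $1\le\|h_k\|/(a_k\|g_k\|)\le7\kappa$.

By (18) and (19), $\|y_l\|\le\frac12(t_l+\eta_l)\|g_l\|$ and $a_l\eta_l\le3t_la_{l+1}$. So (22) gives $\|h_{l+1}-h_l\|\le Ct_l(\|h_l\|+\|h_{l+1}\|)$. Hence $\|h_l\|$ varies by a bounded factor on the window. Finally, $2/\kappa\le G_l/(f(x_l)-\min f)\le2$, so $G_l$ varies by at most a factor $2\kappa$. □

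Traverse the polygon through the iterates with velocity $e_l$ on step $l$, so that this step takes time $\ell_l$. Put $\ell[s,q]=\sum_{s\le l<q}\ell_l$. We say that step $k$ is *passed before $q$* if $\ell[k,q]\ge2\ell_k/\gamma$.

**Lemma 5.2** *Let $0<\tau\le1/2$.*

(a) *If $\ell_la_{l+1}\le\tau$, then*
$$\eta_l\le2t_l\tau,\qquad\|y_l\|\le Ct_l\sqrt\tau\,\|g_l\|,\qquad\|h_{l+1}-h_l\|\le Ca_lt_l\sqrt\tau\,\|g_l\|.$$

(b) *If $a_l\le A$ on $[s,q]$ and $A\ell[s,q]\le\tau$, then, for $j,k,l\in[s,q]$,*
$$\|g_j-g_k\|\le C\tau^{3/2}\|g_k\|,\qquad\|h_j-h_k\|\le CA\tau^{3/2}\|g_k\|,\qquad|(g_j-g_k)^{\mathrm T}e_l|\le CA\tau^{3/2}G_k.$$
*The last bound also holds for the absolute value of the derivative of $\phi_k$ along the polygon from $x_s$ to $x_q$.*

*Proof* In (a), $\beta_{l+1}=t_l/(\ell_la_{l+1})\ge t_l/\tau$. So (19) gives $\eta_l\le2t_l\tau$, and (18) and (22) give the other bounds.

In (b), part (a) applies to $s\le l<q$, and $\sum_{s\le l<q}t_l\le\tau$. The gradient norms are therefore comparable, and summation gives the first two bounds. The third follows from

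$$(g_j-g_k)^{\mathrm T}e_l=g_j^{\mathrm T}(h_l-h_j)-g_k^{\mathrm T}(h_l-h_k)-a_l(g_j-g_k)^{\mathrm T}g_l.$$

By convexity, the derivative of $\phi_k$ on step $l$ lies between $(g_l-g_k)^{\mathrm T}e_l$ and $(g_{l+1}-g_k)^{\mathrm T}e_l$. □

**Lemma 5.3** *If $a_l\le4Da_k$ on $[k,q]$, then step $k$ is not passed before $q$.*

*Proof* Suppose that it is passed, and rescale so that $\|g_k\|=1$. Let $z$ be the point reached from $x_k$ after time $\ell_k/\gamma$. It lies on a step $j<q$. Lemma 5.2(b) applies on $[k,j]$ with $A=4Da_k$ and $\tau=4Dt_k/\gamma$. On step $j$, (19) gives in addition

$$y_j^{\mathrm T}e_j=a_j\eta_jG_j\le3t_ja_{j+1}G_j\le C\theta a_k.$$

So the derivative of $\phi_k$ is at most $C\theta a_k$ up to $z$, and $\phi_k(z)\le C\theta t_k$. Also $\|e_l-e_k\|\le Ca_k$ on $[k,j]$, whence $\|z-R_k\|\le Ct_k$. By (18), $\phi_k(R_k)\le C\theta t_k$. This contradicts (20) for small $\theta$. □

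The next lemma is the constraint on three scales.

**Lemma 5.4** *Let $p<k<q$. Suppose that $a_p>DA$, that $a_l\le DA$ for $p<l\le k$, and that $a_l\le A$ for $k\le l\le q$. Suppose also that step $k$ is passed before $q$, but step $p$ is not. Then, with $\tau=A\ell_p$,*

$$a_k\le C_1A\tau\,(t_p+\sqrt\tau),$$

*where $C_1\ge1$ depends only on $\gamma$.*

*Proof* Rescale so that $\|g_k\|=1$. We have $D\tau<t_p\le\theta$ and $\ell[p,q]<2\ell_p/\gamma$. Thus Lemma 5.2(a) applies to step $p$, and Lemma 5.2(b) applies on $[p+1,q]$, with $DA$ and $2D\tau/\gamma$ in place of $A$ and $\tau$.

Put $U=2\ell_k/\gamma$ and $V=\ell[p,k]$. Then $U,V\le2\ell_p/\gamma$ and $V\ge\ell_p$. Let $z$ be the point reached from $x_k$ after time $U$. Let $\bar a$ and $\hat a$ be the time averages of $a_l$ from $x_k$ to $z$ and from $x_p$ to $x_k$, respectively. Then $\bar a\le A$ and $\hat a\ge t_p/V\ge8A/\gamma$. Lemma 5.2 and (21) give

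$$\begin{aligned}\|z-x_k-U(h_k-\bar ag_k)\|&\le CUA\tau^{3/2},\\ \|x_k-x_p-V(h_k-\hat ag_k)\|&\le Ct_p^2\sqrt\tau.\end{aligned}\tag{23}$$

Lemma 5.2(b) also gives $\phi_k(z)\le CUA\tau^{3/2}$ and $\phi_k(x_{p+1})\le C\tau^{5/2}$. Use the second expression for $e_p$ in (21) and the identity $(g_k-g_{p+1})^{\mathrm T}h_{p+1}=g_k^{\mathrm T}(h_{p+1}-h_k)$. They give $|(g_k-g_{p+1})^{\mathrm T}e_p|\le Ca_p\tau^{3/2}$. Moreover, $y_p^{\mathrm T}s_p=t_p\eta_pG_p\le Ct_p^2\tau$. By convexity,

$$\phi_k(x_p)\le\phi_k(x_{p+1})+(g_k-g_p)^{\mathrm T}s_p\le Ct_p\tau(t_p+\sqrt\tau).$$

We now approximate $R_k$ by a convex combination of $x_p$, $x_k$ and $z$. Define

$$\xi=\frac{\max\{\bar a-a_k,0\}}{\hat a-\bar a},\qquad\zeta=\frac{\xi U}{2V},\qquad w=x_k+\frac{1+\xi}2(z-x_k)+\zeta(x_p-x_k).$$

Here $\xi\le2A/\hat a\le\gamma/4$ and $\zeta\le\min\{1/4,\,UA/t_p\}$. So $w$ is a convex combination, and

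$$\phi_k(w)\le CUA\tau(t_p+\sqrt\tau).$$

Apart from the errors in (23), $w-x_k$ equals $\frac U2(h_k-\min\{\bar a,a_k\}g_k)$. Also $R_k-x_k=\frac U2(h_k-a_kg_k)$. Therefore

$$\|R_k-w\|\le C(t_k+UAt_p\sqrt\tau).$$

Since $UA\le1$, relations (18) and (20) give

$$t_k\le CUA\tau(t_p+\sqrt\tau)+Ct_k^2.$$

For small $\theta$ the last term can be absorbed on the left. Dividing by $\ell_k$ proves the claim. □

### 5.2 Complexity Analysis of the MMDL Method

**Theorem 5.1** *For large $\kappa$, every window has at most $\Lambda^C\Phi(\kappa)$ indices.*

*Proof* Discard the first index. Divide the others into consecutive blocks $[p_0,q_0]$, starting a new block as soon as $a_l>2a_{p_0}$. By Lemma 5.1 there are at most $C\Lambda$ blocks. By Lemma 5.3,

$$2a_{p_0}\ell[p_0,q_0]\le\tau_0^2,\qquad\text{where }\tau_0:=\sqrt{4\theta/\gamma}.$$

Take $\theta$ so small that $2C_1D^2\tau_0\le1$. Fix a block. We assign a code to each $k$ with $p_0\le k<q_0$, and then count the codes.

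*The code.* The code is produced in rounds. Each round starts with an interval $I=[s,q]$ such that $s\le k<q$, a bound $A\ge\max_Ia_l$, and a threshold $T$ with the following property.

**(P)** No $l\in I$ with $a_l>T$ is passed before $q$.

The round proceeds as follows.

- If $a_l\le DT$ on $[s,k]$, record $0$ and set $A^+=DT$.
- Otherwise, record the number $j\ge1$ of indices $l\in[s,k]$ with $a_l>T$, and set $A^+=T$.

If $a_k>A^+$, stop. If not, let $I^+$ be the largest subinterval of $I$ that contains $k$ and on which $a_l\le A^+$. Stop if $k$ is its right endpoint, and otherwise continue with $I^+$ and $A^+$.

A step $l<q$ that is not passed has $\ell[l+1,q]\le(1-\gamma/2)\ell[l,q]$. Writing $\ell(I)=\ell[s,q]$, we see that a record $j$ implies

$$\ell(I^+)\le e^{-\gamma j/2}\ell(I).\tag{24}$$

*The thresholds.* The first round uses the whole block, $A=2a_{p_0}$ and $T=a_{p_0}/(2D)$. Property (P) holds by Lemma 5.3, and the record is positive.

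Let $j_0,j_1,\dots$ be the positive records, and let $I_0,I_1,\dots$ be the intervals of their rounds. In each round after that of $j_{i-1}$, up to and including that of $j_i$ if it exists, set

$$\omega=A\,\ell(I_{i-1}),\qquad T=2C_1A\,\omega\,\tau_{i-1}.$$

For $i\ge1$, $\tau_i$ denotes the value of $\omega$ in the round of $j_i$. In the second round $\omega\le\tau_0^2$. By induction, each of these rounds has $A^+\le DT\le A\omega/D$, so the next value of $\omega$ is at most $\omega^2$. Consequently $\omega\le\tau_{i-1}^2$ and $\tau_i\le\tau_0$.

We verify (P) in such a round. Let $T'$ be the threshold in the round of $j_{i-1}$, and let $p$ be the last index before $s$ with $a_p>DA$. Directly after that round we have $A=T'$, and $p\in I_{i-1}$ because the record was positive. After any further zero records, $s$ is unchanged and $DA\le T'$, so $p=s-1\in I_{i-1}$. In both cases $a_p>T'$. Hence $p$ is not passed before the right endpoint of $I_{i-1}$, and so not before $q$. Moreover, $A\ell_p\le\omega$ and $t_p\le\tau_{i-1}$. Lemma 5.4 shows that every $l\in I$ passed before $q$ satisfies

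$$a_l\le C_1A\omega(\tau_{i-1}+\sqrt\omega)\le T.$$

This proves (P). The records determine all the intervals and thresholds. Together with the reason for stopping, they determine $k$.

*The count.* In every round after the first, $\omega\ge t_k\ge c\kappa^{-2}$. Since the next value of $\omega$ is always at most $\omega^2$, there are at most $C\ln\Lambda$ rounds. The argument for (24) also gives $t_k\le e^{-\gamma(j-1)/2}$ for every positive record $j$. Thus $j\le C\Lambda$.

Let $j_0,\dots,j_d$ be all the positive records. The definition of $T$ and (24) give

$$\tau_{i+1}\le2C_1e^{-\gamma j_{i-1}/2}\,\tau_i^2\,\tau_{i-1}\qquad(1\le i<d).$$

The numbers $u_i=-\ln(\sqrt{2C_1}\,\tau_i)$ lie in $[0,C\Lambda]$ and satisfy $u_{i+1}\ge2u_i+u_{i-1}+\gamma j_{i-1}/2$. Since $\alpha=2+1/\alpha$, this reads

$$u_{i+1}+\frac{u_i}\alpha\ge\alpha\left(u_i+\frac{u_{i-1}}\alpha\right)+\frac\gamma2j_{i-1}.$$

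Iterating, and using $j\le C\Lambda$ for the last two records, we obtain

$$\sum_{i=0}^d\alpha^{d-i}j_i\le C\Lambda.\tag{25}$$

Put $r=d+1\le C\ln\Lambda$. The number of positive integer solutions of (25) is at most the volume of the corresponding simplex, which is

$$\frac{(C\Lambda)^r}{r!\,\alpha^{r(r-1)/2}}.$$

We have $r!\ge(r/e)^r$ and $r\ln((\ln\Lambda)/r)\le\ln\Lambda$. So the logarithm of this volume is at most

$$r\ln\frac{\Lambda}{\ln\Lambda}-\frac{r^2}2\ln\alpha+C\ln\Lambda\le\ln\Phi(\kappa)+C\ln\Lambda.$$

The block, the number of rounds, the positions of the zero records and the reason for stopping contribute a further factor $\Lambda^C$. □

*Proof of the upper bound in Theorem 2.1* Let $\Delta_k=f(x_k)-\min f$. The acceptance test and strong convexity give

$$\Delta_{k+1}\le\Delta_k-\sigma t_kG_k\le e^{-2\sigma t_k/\kappa}\Delta_k.$$

Let $H=\lfloor\Lambda^C\Phi(\kappa)\rfloor+1$, with $C$ from Theorem 5.1. No $H$ consecutive indices form a window. Hence $\Delta_{k+H}\le\max\{1/2,e^{-2\sigma\theta/\kappa}\}\Delta_k$, unless the minimizer has already been reached. Since $G_k/G_0\le\kappa\Delta_k/\Delta_0$, the required accuracy is reached within $O(\kappa H\ln(\kappa/\varepsilon^2))$ iterations. The implied constant depends only on $\sigma$ and $\gamma$. Increasing the power of $\Lambda$ gives the stated bound. □

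## 6 Conclusions

The global convergence theorem for *MMDL* in [3] fails on a smooth convex function of two variables. Strong convexity restores linear convergence. For a fixed, sufficiently large Lipschitz constant, the worst-case number of iterations over all dimensions is $\kappa\Phi(\kappa)\ln(1/\varepsilon)$, up to a power of $\ln\kappa$. Both effects come from the Dai–Liao term, whose denominator backtracking does not control.

The estimates are asymptotic and $\Phi$ grows very slowly, so they do not conflict with the experiments in [3]. The lower bound uses a dimension of order $\kappa\ln(1/\varepsilon)$ and a specially chosen starting point. We have not determined whether it also holds in a fixed dimension or for Lipschitz constants below $L_0$.
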